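# Exchange Sampling for Policy-Aware Experiments: From 1 − 1/e to 1 − ε

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Ascarza and Netzer (2025) ask which $k$ customers a firm should add to a pilot experiment so that the resulting targeting policy earns the most. They state a $(1-1/e)$ guarantee for a greedy rule. We prove that, for local estimators in any fixed covariate dimension, a polynomial-time algorithm attains $1-\varepsilon$ for every fixed $\varepsilon>0$. The algorithm repeatedly exchanges a bounded number of customers. It allows overlapping estimation windows, customer-specific bandwidths and any signal-to-noise ratio, and it needs neither a large pilot nor smooth treatment effects. Under an overlap condition, the guarantee also applies to the profit added beyond the pilot.

The improvement rests on two features of the problem: the dimension is fixed, and the firm can sample customers who resemble those it will target. If either feature is removed, beating $1-1/e$ is NP-hard.

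**Key words:** policy learning, sample selection, experimental design, approximation schemes, local search

## 1. Introduction

A firm that experiments in order to learn a targeting policy must decide whom to enroll. An observation helps the firm judge every customer with similar covariates, and its value depends on who else is in the sample. Choosing the sample is therefore a combinatorial problem.

Chen, Ascarza and Netzer (2025), henceforth CAN, formulate this problem and propose enrolling the customers with the highest *expected profit loss* (EPL). Their Proposition 1 states that, after a sufficiently large pilot, this rule earns at least $1-1/e\approx 63\%$ of the profit of the best sample. The constant comes from submodular maximization (Nemhauser et al. 1978), and it cannot be improved for general coverage problems unless P = NP (Feige 1998). We ask whether the sampling problem faces the same barrier.

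It does not, because the customers to be targeted are also candidates for the experiment. Suppose many customers rely on observations from one small region. A bounded number of additional observations can then protect all of them when the sample in that region changes. This lets us divide the difference between any sample and the best one into small exchanges that can be assessed separately.

The paper contributes three results. First, it replaces $1-1/e$ by $1-\varepsilon$, for CAN's objective and benchmark (Proposition 1). Second, it shows that a different algorithm is needed, since the EPL rule can capture an arbitrarily small share of the achievable improvement over the pilot (Proposition 2). Third, it shows that exact optimization is NP-hard, and that the barrier $1-1/e$ returns without fixed dimension or without overlap (Proposition 3).

## 2. Problem Formulation

Consider a retailer that estimates each customer's response to a coupon from experimental subjects with similar purchase histories. A subject located between two groups of customers informs both, and may be the best first choice. Once each group has subjects of its own, that choice may be redundant. A greedy rule cannot withdraw it, but an exchange rule can.

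### 2.1. Formal Setup

**Firm's objective.** The experiment draws from a finite base $\mathcal I$ of $N$ customers. The policy is deployed on a finite population $\mathcal J$ with probabilities $p_i$. In CAN, $\mathcal J=\mathcal I$ and $p_i=1/N$. Customers have covariates $X_i\in\mathbb R^d$, and distances are measured in an arbitrary norm.

Let $\tau$ be the conditional average treatment effect, $c$ the treatment cost, and $\Delta_i=|\tau(X_i)-c(X_i)|$ the *gap*. A sample $S$ yields an estimate $\hat\tau_S$, a policy $\hat\pi_S=\mathbf 1\{\hat\tau_S>c\}$, and expected profit

$$f(S)=\sum_{i\in\mathcal J}p_i\,\mathbb E\big[Y_i(0)+(\tau(X_i)-c(X_i))\hat\pi_S(X_i)\big].$$

**Firm's inference problem.** Subject $j$ contributes weight $a_i(j)\in[0,1]$ to the estimate for customer $i$. The local sample size is $n_i(S)=\sum_{j\in S}a_i(j)$. Weights are fixed before the additional subjects are chosen.

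**Assumption 1 (Local influence).** *There are constants $\alpha\in(0,1]$ and $L\ge0$, radii $\rho_i>0$, and a fringe width $0\le\omega\le L\min_i\rho_i$ such that*

$$a_i(j)\ge\alpha\ \text{ if }\|X_j-X_i\|\le\rho_i,\qquad a_i(j)=0\ \text{ if }\|X_j-X_i\|>\rho_i+\omega.$$

The closed balls around $X_i$ of radii $\rho_i$ and $\rho_i+\omega$ are the *core* and the *window* of $i$. When $\omega=0$, the radii are unrestricted. A positive fringe accommodates tapered kernels and irregular neighborhoods of comparable size.

**Assumption 2 (Estimation error).** *The error $\hat\tau_S(X_i)-\tau(X_i)$ has the law of $\sigma_iZ_i/\sqrt{\gamma_i(n_i(S))}$. Here $\sigma_i>0$, $Z_i$ has a symmetric density that is nonincreasing on $[0,\infty)$, and $\gamma_i\ge0$ is continuous, nondecreasing and concave. When $\gamma_i=0$, the decision is a fair coin toss.*

These assumptions make CAN's local model explicit. Their Assumption W-1 indexes variance by the total sample size, which, read literally, makes all samples of a given size equally good. Their proof instead lets an observation reduce variance only inside a ball. That is the case $\omega=0$, $\alpha=1$, with a common radius. Their symmetric log-concave errors satisfy Assumption 2, and their Lipschitz conditions are not needed.

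Let $F_i$ be the distribution function of $Z_i$, and let $\underline v_i$ be the expected profit from the worse action for $i$. Then

$$f(S)=\sum_i p_i\,v_i(n_i(S)),\qquad v_i(n)=\underline v_i+\Delta_iF_i\big(\Delta_i\sqrt{\gamma_i(n)}/\sigma_i\big).\tag{1}$$

Both $\sqrt{\gamma_i}$ and $F_i$ are continuous, nondecreasing and concave on $[0,\infty)$, so $v_i$ is as well.

**The sampling problem.** Given a pilot $\mathcal D\subseteq\mathcal I$ and a budget $1\le k\le|\mathcal I\setminus\mathcal D|$, the benchmark is

$$S^*\in\arg\max\{f(\mathcal D\cup S):S\subseteq\mathcal I\setminus\mathcal D,\ |S|=k\}.$$

Section 3 reviews earlier work. Section 4 gives the algorithm and its guarantee, Section 5 establishes the limits, and Section 6 concludes. Proofs are in the Web Appendix.

## 3. Related Literature

Three streams of research bear on the result.

**Experimental design.** Hu et al. (2024) derive minimax-regret allocations across disjoint groups. Tao et al. (2019) allocate observations adaptively to classify separate arms against a threshold. In both models, an observation informs one group. For a common linear model, Dereziński et al. (2020) obtain $(1+\varepsilon)$ guarantees for variance criteria when the budget is large relative to an effective dimension, and Mussmann (2026) analyzes the risk of myopic selection. We treat targeting profit with overlapping windows at every budget. Our algorithm is a multiple-exchange version of the method of Fedorov (1972).

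**Concave coverage.** Objective (1) is a weighted concave coverage function. For counts and a common concave reward, Barman et al. (2021) attain the *Poisson concavity ratio* and prove it optimal on general set systems for sublinear rewards. Fahrbach et al. (2026) accelerate this relax-and-round approach. That ratio can exceed $1-1/e$, but it is determined by the reward. For Gaussian targeting gains, it falls to $1-1/e$ as the signal-to-noise ratio grows. Our ratio is arbitrarily close to one, uniformly over concave rewards.

**Geometric local search.** The closest methods are those of Mustafa and Ray (2010) for hitting sets and Chaplick et al. (2018) for maximum coverage. Both give approximation schemes for planar disks, with each element needing to be covered once. Raman and Ray (2020) treat planar multicover, obtaining an approximation scheme for bounded demands. Hunt et al. (1998) give one for domination in unit disk graphs, where centers are also candidates. In dimension four, maximum coverage by halfspaces already has no approximation scheme unless P = NP (Badanidiyuru et al. 2012).

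We borrow the geometric separators of Smith and Wormald (1998) and Chan (2003), the recursive division of Frederickson (1987), and the balancing of exchanges from Chaplick et al. (2018). Our first lemma adapts the cone argument of Stone (1977). Local search on a modified objective appears in Filmus and Ward (2014). To our knowledge, the new result is an approximation scheme that handles arbitrary concave rewards, unbounded local sample sizes and unequal radii in every fixed dimension.

## 4. Methodology

### 4.1. Near-Optimal Sampling Strategy: The Exchange Approach

#### 4.1.1. Smoothed Profit and Bounded Exchanges

A guarantee on total profit can be weak, because a large pilot may earn most of that profit on its own. We therefore measure profit above a reference sample $\mathcal D_0\subseteq\mathcal D$. The most demanding choice is $\mathcal D_0=\mathcal D$.

**Assumption 3 (Overlap).** *Each $i\in\mathcal J$ can be assigned a proxy in $\mathcal I\setminus\mathcal D_0$ within distance $\rho_i/2$, so that no customer is a proxy more than $K$ times.*

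If $\mathcal J\subseteq\mathcal I\setminus\mathcal D_0$, customers are their own proxies and $K=1$.

Define

$$g_i(y)=p_i\big[v_i(n_i(\mathcal D_0)+y)-v_i(n_i(\mathcal D_0))\big],\qquad T(S)=(\mathcal D\setminus\mathcal D_0)\cup S.$$

Then $G(T)=\sum_i g_i(n_i(T))$ satisfies $G(T(S))=f(\mathcal D\cup S)-f(\mathcal D_0)$.

A kink in $g_i$ can stall an exchange algorithm, so we smooth the objective slightly. For $\varepsilon\in(0,1)$, put $J=\lceil10/\varepsilon\rceil$, $\delta=1/J$ and $q=1+\delta^2$. Let

$$\hat g_i(y)=\frac1J\sum_{l=0}^{J-1}q^{2l}g_i(q^{-2l}y),\qquad \hat G(T)=\sum_i\hat g_i(n_i(T)).\tag{2}$$

> **Algorithm 1. Exchange Sampling**
>
> **Input:** budget $k$, accuracy $\varepsilon$, exchange size $b$.
>
> 1. Start from any $S\subseteq\mathcal I\setminus\mathcal D$ of size $k$.
> 2. Among samples $S'\subseteq\mathcal I\setminus\mathcal D$ of size $k$ with $|S'\setminus S|\le b$, find one maximizing $\hat G(T(S'))$.
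> 3. If $\hat G(T(S'))>(1+\delta/k)\hat G(T(S))$, replace $S$ by $S'$ and repeat step 2. Otherwise return $S$.

#### 4.1.2. Theoretical Guarantee of Exchange Sampling

**Proposition 1 (Near-Optimality of Exchange Sampling).** *Under Assumptions 1–3, for every $\varepsilon\in(0,1)$ there is an integer $b$, depending only on $(\varepsilon,d,\alpha,L,K)$, such that Algorithm 1 returns $k$ customers $S$ with*

$$f(\mathcal D\cup S)-f(\mathcal D_0)\ \ge\ (1-\varepsilon)\big[f(\mathcal D\cup S^*)-f(\mathcal D_0)\big].$$

*It uses $|\mathcal J|N^{O(b)}/\varepsilon^2$ arithmetic operations and evaluations of the $v_i$. The result holds for arbitrary continuous, nondecreasing, concave functions $v_i$.*

*Proof.* See Web Appendix B. □

**Corollary 1 (Deployment on the Customer Base).** *Suppose Assumptions 1 and 2 hold and $\mathcal J=\mathcal I$.*

*(a) If $f(\varnothing)\ge0$, then for every pilot, Algorithm 1 with $\mathcal D_0=\varnothing$ and $K=1$ gives*

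$$f(\mathcal D\cup S)\ge(1-\varepsilon)f(\mathcal D\cup S^*).$$

*(b) Suppose the pilot is a simple random sample of at most $N/2$ customers, and every $i$ has at least $\lceil16\ln N\rceil$ customers within distance $\rho_i/2$. With probability at least $1-1/N$ over the pilot's membership, Algorithm 1 with $\mathcal D_0=\mathcal D$ and $K=4\cdot9^d$ gives*

$$f(\mathcal D\cup S)-f(\mathcal D)\ge(1-\varepsilon)\big[f(\mathcal D\cup S^*)-f(\mathcal D)\big].$$

*Proof.* See Web Appendix C.1. □

Part (a) is CAN's inequality with $1-\varepsilon$ in place of $1-1/e$. Its sign condition says that expected profit without data is nonnegative. Part (b) credits the algorithm only for what it adds to the pilot. If the policy is deployed on the customers outside the pilot, that stronger inequality holds for every pilot, with no density condition, directly from Proposition 1.

### 4.2. Implementation Considerations

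**Unknown effects.** Like CAN's proposition, ours takes the gaps as inputs. A firm can instead supply a distribution for each gap, formed independently of the experiment's noise. Averaging (1) preserves concavity, so the guarantee then holds for expected profit under those beliefs.

**When smoothing can be omitted.** With Gaussian errors and $\gamma_i(n)=n$, Algorithm 1 can use $G$ itself. Web Appendix B ends with the proof.

**Exchange size.** The value of $b$ supplied by the proof is very large and grows rapidly with $d$ and $1/\varepsilon$. The algorithm can be run with small $b$, but we do not prove the same guarantee for such runs.

## 5. Benchmarks and Limits

### 5.1. Comparison with EPL Sampling

In the notation of (1), the EPL of customer $i$ at sample $S$ is $\Delta_i[1-F_i(\Delta_i\sqrt{\gamma_i(n_i(S))}/\sigma_i)]$. CAN's proof identifies the customer with the largest EPL as the one whose enrollment adds the most profit. In the local model these can differ, because a large loss may be almost impossible to reduce.

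**Proposition 2 (Worst Case of EPL Sampling).** *For all $k\ge m\ge1$ and $\varepsilon>0$, there is a one-dimensional Gaussian instance, with $m$ pilot customers in every window, in which greedy EPL sampling earns less than a fraction $\varepsilon$ of the optimal gain over the pilot. Assumptions 1–3 hold with $\mathcal D_0=\mathcal D$ and $K=2$.*

*Proof.* See Web Appendix C.2. □

Greedy selection by true marginal profit does attain $1-1/e$, since (1) is monotone and submodular.

### 5.2. Limits to Further Improvement

**Proposition 3 (Computational Limits).** *Take Gaussian errors, weights that are indicators of balls, $\mathcal D=\varnothing$, and $\gamma_i(n)=m+n$, where the fixed number $m\ge0$ represents earlier data. Consider maximizing $f(S)-f(\varnothing)$.*

*(a) If $d$ is part of the input, attaining $1-1/e+\varepsilon$ is NP-hard for every $\varepsilon>0$, even when $\mathcal J=\mathcal I$.*

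*(b) Without Assumption 3, attaining $1-1/e+\varepsilon$ is NP-hard in a fixed dimension that depends only on $\varepsilon$.*

*(c) If $d=2$ and $\mathcal J=\mathcal I$, exact optimization is NP-hard. Unless P = NP, no algorithm attains $1-\varepsilon$ in time polynomial in both the input size and $1/\varepsilon$.*

*Proof.* See Web Appendix C.3. □

## 6. Conclusion

For local estimators in fixed dimension, the best policy-aware sample can be approximated to any fixed accuracy in polynomial time. The constant $1-1/e$ is the right limit when the dimension is unrestricted, or when the deployment population has no counterparts in the sampling pool.

**Managerial Implications.** Customers should be valued by the loss their data would remove, which may be much less than their current loss. A tentative sample is worth revising before launch. Keeping the target population eligible for the experiment also makes the design problem easier.

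**Limitations and Future Directions.** First, our result concerns polynomial-time approximability, and useful guarantees for small exchanges remain to be found. Second, we retain CAN's assumption of centered errors and hold the weights fixed. Smoothing bias and forests regrown on the selected sample are outside the model. Third, the benchmark is the best sample chosen in one step. We make no comparison with designs that react to outcomes between enrollments.

# Web Appendix

## A. Comparison of Guarantees in the Literature

| Work | Setting | Rewards | Ratio |
|---|---|---|---|
| CAN (2025) | Local estimators, large pilot | Targeting profit | $1-1/e$, as stated |
| Barman et al. (2021) | General set systems | Common concave function of a count | Poisson concavity ratio |
| Chaplick et al. (2018) | Planar disks and related systems | Covered or not | $1-\varepsilon$ |
| This paper | Fixed dimension, Assumptions 1 and 3 | Individual concave functions of weighted counts | $1-\varepsilon$ |

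## B. Proof of Proposition 1

Call $\mathcal P=\mathcal I\setminus\mathcal D_0$ the *pool* and members of $\mathcal J$ *targets*. Write $\Omega_i$ for the window of target $i$ and $\mathbb B(z,s)$ for a closed ball. Constants $C,C'$ depend only on $d,L,K$. We use the volume bound that a ball of radius $a$ can be covered by $(1+2a/s)^d$ balls of radius $s$.

We may assume that pool members have distinct covariates. To arrange this, increase every $\rho_i$ by a sufficiently small $\eta>0$, and move each pool member by at most $\eta/4$, keeping all weights. Cores and windows contain the same pool members as before, and Assumptions 1 and 3 still hold.

The proof establishes three properties:

1. A bounded number of customers can protect all large windows that meet a given ball.
2. The difference between two samples splits into bounded, nearly balanced exchanges.
3. The gains from these exchanges add up to nearly the gain from switching samples.

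### Guards

Fix an integer $R\ge1$. For each target, fix a set $H_i\subseteq\mathcal P\cap\Omega_i$ with $|H_i|\le R$. These sets will be specified later. A *guard* for $i$ is either $H_i$ or any set of $R$ pool members in the core of $i$. Every guard for $i$ lies in $\Omega_i$.

**Lemma W-1.** *For every ball $\mathbb B(z,s)$ with $s>0$, some set of at most $CR^2$ pool members contains a guard for every target whose window meets the ball and has radius at least $s$.*

*Proof.* Put $s'=s+\omega$. Each such target satisfies

$$\|X_i-z\|\le\rho_i+s',\qquad s'\le\rho_i+2\omega\le(1+2L)\rho_i.$$

We divide these targets into a number of classes bounded in terms of $d$ and $L$, so that within a class

$$\rho_h\le\rho_i\quad\Longrightarrow\quad\|X_h-X_i\|\le\rho_i-\rho_h/2.\tag{W-1}$$

Targets with $\rho_i<4s'$ lie in $\mathbb B(z,5s')$. Divide them into classes of diameter at most $s'/(2+4L)$. This diameter is at most $\rho_i/2$, which gives (W-1).

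For the other targets, $w_i=(X_i-z)/\rho_i$ has norm at most $1+s'/\rho_i\le5/4$. Divide these vectors into classes of diameter at most $1/4$. Within a class, if $\rho_h\le\rho_i$, then

$$\|X_h-X_i\|=\|\rho_h(w_h-w_i)-(\rho_i-\rho_h)w_i\|\le\rho_h/4+(\rho_i-\rho_h)+s'.$$

Since $s'\le\rho_h/4$, (W-1) follows.

In each class, call the $KR$ targets of smallest radius *leaders*, taking the whole class if it is smaller. Select the set $H_h$ and the proxy of every leader $h$. This uses at most $KR(R+1)$ customers per class, and each leader has a guard. By (W-1), the core of any other target contains the proxies of all $KR$ leaders of its class. At least $R$ of these proxies are distinct. □

### Decomposition into exchanges

**Lemma W-2.** *There is an integer $b(R)$, depending also on $\delta,d,L,K$, with the following property. For disjoint $S^-,S^+\subseteq\mathcal P$ of equal size $t\ge1$, there are pairs $(A_p,B_p)$ of subsets of $\mathcal P$ such that:*

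*(i) the $A_p$ are nonempty and partition $S^-$, and the $B_p$ cover $S^+$;*

*(ii) $|A_p|,|B_p|\le b(R)$ and $|B_p|\le(1+\delta)|A_p|$;*

*(iii) if $A_p$ meets $\Omega_i$, then $B_p$ contains $S^+\cap\Omega_i$ or a guard for $i$.*

*Proof.* The pair $(S^-,S^+)$ satisfies (iii). We split it recursively and then regroup the pieces. Put $\beta=1/(2\cdot9^d)$ and $\nu=d/(d+1)$. Let $b_0>2/\beta$ be a large constant, chosen below.

*Splitting.* Consider a pair $(A,B)$ of size $m=|A|+|B|>b_0$. Count a customer in both sets as two entries. Let $\mathbb B(z,a)$ be a smallest ball containing at least $\beta m$ entries. Its radius is positive, since each location holds at most two entries. The ball $\mathbb B(z,2a)$ is covered by $9^d$ balls of radius $a/2$, so it contains fewer than $m/2$ entries.

Let $w=\lceil m^{1/(d+1)}\rceil$. Between radii $a$ and $2a$ there are $w$ disjoint open shells of width $a/w$. One contains at most $m/w\le m^\nu$ entries. Let $\Sigma$ be its middle sphere, and put $s=a/(4w)$.

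Cover $\mathbb B(z,2a)$ by $(1+16w)^d$ balls of radius $s$, and apply Lemma W-1 to each. Let $P$ consist of the resulting sets and the members of $B$ in the chosen shell. Then

$$|P|\le C'R^2m^\nu.$$

Replace $(A,B)$ by

$$(A_{\rm in},B_{\rm in}\cup P)\qquad\text{and}\qquad(A_{\rm out},B_{\rm out}\cup P),$$

where "in" means on or inside $\Sigma$. Each side receives at least $\beta m$ of the original entries.

Both new pairs inherit (iii). Suppose, for example, that $A_{\rm in}$ meets $\Omega_i$. Then $B$ contains a set $\Gamma\subseteq\Omega_i$ of the kind required in (iii). There are three cases.

- If $\Omega_i$ misses $\Sigma$, it lies on one side by connectedness, so $\Gamma\subseteq B_{\rm in}$.
- If it meets $\Sigma$ and has radius less than $s$, it lies in the shell, so $\Gamma\subseteq P$.
- Otherwise, $P$ contains a guard for $i$.

The same reasoning applies to the outer pair.

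*Total size.* Each new pair has size at most $(1-\beta)m+C'R^2m^\nu$. This is less than $m$ when $b_0$ is large, so splitting ends with all sizes at most $b_0$. Set

$$\zeta=\beta^\nu+(1-\beta)^\nu-1>0,\qquad \Psi(m)=m-(2C'R^2/\zeta)m^\nu.$$

The new sizes satisfy $m_1+m_2\le m+2C'R^2m^\nu$ and $m_1^\nu+m_2^\nu\ge(1+\zeta)m^\nu$. Hence $\Psi(m_1)+\Psi(m_2)\le\Psi(m)$.

Enlarge $b_0$ so that $\Psi(m)\ge m/(1+\delta/4)$ for all $m\ge\beta b_0$. If any split occurs, every final pair has size at least $\beta b_0$. The final sizes therefore sum to at most $(1+\delta/4)2t$, which is also true if no split occurs. The final $A$'s partition $S^-$ and the final $B$'s cover $S^+$. Thus $\sum|B|=\chi t$ for some $\chi\in[1,1+\delta/2]$.

*Balancing.* The numbers $|B|-\chi|A|$ lie in $[-2b_0,2b_0]$ and sum to zero. Order the pairs by taking a nonpositive term whenever the running sum is positive, and a nonnegative term otherwise. All partial sums then lie in $[-2b_0,2b_0]$.

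Let $M=8b_0/\delta$. If $t<M$, merge all pairs by taking unions. Otherwise, cut the ordering into consecutive runs, closing a run as soon as it contains at least $M$ members of $S^-$. Attach any remainder to the last run, and merge each run. A merged pair has $M\le|A|\le2M+b_0$ and

$$|B|\le\chi|A|+4b_0\le(1+\delta)|A|.$$

Merging preserves (iii). In both cases, $b(R)=\lceil4M+2b_0\rceil$ suffices. □

### Smoothness and choice of scale

Primes denote right derivatives. Each $\hat g_i$ is continuous, concave and nondecreasing, with $\hat g_i(0)=0$. We claim that, for $n>0$,

$$g_i\le\hat g_i\le e^{2\delta}g_i,\qquad n\big[\hat g_i'(n/q)-\hat g_i'(qn)\big]\le2\delta\,\hat g_i(n).\tag{W-2}$$

The first statement follows from $g_i(y)\le u\,g_i(y/u)\le u\,g_i(y)$ for $u\ge1$, together with $q^{2J}\le e^{2\delta}$. For the second, the derivatives of (2) telescope:

$$\hat g_i'(n/q)-\hat g_i'(qn)=\delta\big[g_i'(q^{1-2J}n)-g_i'(qn)\big]\le\delta q^{2J}g_i(n)/n.$$

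Here we used $0\le g_i'(y)\le g_i(y)/y$. Since $q^{2J}\le2$, the claim follows.

Put $\theta=\delta^2/4$. Define

$$r_0=1,\qquad R_l=\lceil2r_l/\alpha\rceil,\qquad r_{l+1}=r_l\,b(R_l)/\theta$$

for the levels $0\le l<(1+1/\theta)/\delta$. The exchange size in Proposition 1 is $b=\max_l b(R_l)$.

Let $S$ be the algorithm's output, $T=T(S)$ and $T^*=T(S^*)$. We may assume $S\ne S^*$. For a target $i$ with $n=n_i(T)>0$, classify pool members at level $l$:

- $j$ is *heavy* if $a_i(j)\ge n/r_l$;
- $j$ is *light* if $a_i(j)<n/r_{l+1}$;
- otherwise, $j$ is *intermediate*.

Call $i$ *irregular* at this level if the intermediate members of $T$ have total weight greater than $\theta n$, or if a member of $\mathcal P\setminus T$ of largest weight is intermediate. All other targets, including those with $n=0$, are *regular*.

The intermediate ranges at different levels are disjoint. Each target is therefore irregular at no more than $1/\theta+1$ levels. By averaging, some level satisfies

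$$\sum_{i\text{ irregular}}\hat g_i(n_i(T))\le\delta\,\hat G(T).\tag{W-3}$$

Fix that level, and write $r=r_l$ and $R=R_l$. Let $H_i$ contain all heavy members of $T$, together with one heavy member of $\mathcal P\setminus T$ if one exists. Put $H_i=\varnothing$ when $n_i(T)=0$. Then $H_i\subseteq\Omega_i$ and $|H_i|\le r+1\le R$.

Apply Lemma W-2 to $S^-=S\setminus S^*$ and $S^+=S^*\setminus S$, and define

$$T_p=(T\setminus A_p)\cup B_p.$$

A customer who belongs to both $A_p$ and $B_p$ remains in $T_p$.

### Adding up the gains

**Lemma W-3.** *Every target $i$, with $n=n_i(T)$, satisfies*

$$\sum_p\big[\hat g_i(n_i(T_p))-\hat g_i(n)\big]\ \ge\ \hat g_i(n_i(T^*))-\hat g_i(n)-e_i\,\hat g_i(n),$$

*where $e_i=4\delta$ for regular targets and $e_i=1$ for irregular targets.*

*Proof.* Drop the subscript from $\hat g_i$, and set $\varphi(x)=\hat g(n+x)-\hat g(n)$. Write

$$u_p=n_i(A_p),\qquad u=\sum_pu_p\le n,\qquad o_p=n_i(B_p\cap S^+),\qquad o=n_i(S^+).$$

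Let $x_p=n_i(T_p)-n$ and $x^*=n_i(T^*)-n=o-u$. Then

$$x_p\ge o_p-u_p,\qquad \sum_po_p\ge o,\qquad \sum_px_p\ge x^*.$$

We must show that $\sum_p\varphi(x_p)\ge\varphi(x^*)-e_i\hat g(n)$. We repeatedly use the fact that a concave function on an interval $[0,a]$ is subadditive if it is nonnegative at zero.

*All targets.* Concavity gives $\varphi(o_p-u_p)\ge\varphi(o_p)+\varphi(-u_p)$. By subadditivity,

$$\sum_p\varphi(x_p)\ge\varphi(o)+\varphi(-u)\ge\varphi(x^*)-\hat g(n).$$

This settles irregular targets and the case $n=0$.

*Regular targets with $n>0$.* Call $p$ *complete* if $B_p\supseteq S^+\cap\Omega_i$. Let $u_{\rm c}$ be the sum of $u_p$ over complete $p$. If a complete exchange exists, subadditivity of $y\mapsto\varphi(o-y)$ gives

$$\sum_{p\text{ complete}}\varphi(x_p)\ge\varphi(o-u_{\rm c}).\tag{W-4}$$

If $p$ is incomplete, then $u_p=0$ or $B_p$ contains a guard, by Lemma W-2(iii). We also need three observations.

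- If $m_p$ is the weight of the intermediate members of $A_p$, then $\sum_pm_p\le\theta n$.
- The light members of any one $A_p$ or $B_p$ have total weight at most $b(R)n/r_{l+1}=\theta n/r$.
- If any heavy customer exists, then $n\le r$, because weights are at most one. In that case, if $B_p$ contains $R$ core members, then $n_i(T_p)\ge\alpha R\ge n$, so $x_p\ge0$.

Regularity leaves two cases.

*Case 1: a heavy customer lies outside $T$.* Every incomplete exchange has $x_p\ge-m_p$. This is clear if $u_p=0$ or if $B_p$ contains $R$ core members. Otherwise $B_p\supseteq H_i$. Then all heavy members of $T$ remain, and the new heavy customer outweighs all light customers removed.

The slope of $\hat g$ on $[n/2,\infty)$ is at most $2\hat g(n)/n$, and $m_p\le n/2$. Writing $x^+=\max\{x,0\}$, we obtain for incomplete $p$

$$\varphi(x_p)\ge\varphi(x_p^+)-2m_p\hat g(n)/n.$$

The subtracted terms total at most $2\theta\hat g(n)$. If a complete exchange exists, (W-4) contributes at least $\varphi(x^*)$, and the terms $\varphi(x_p^+)$ are nonnegative. If none exists, then $\sum_p\varphi(x_p^+)\ge\varphi(\sum_px_p^+)\ge\varphi(x^*)$. Since $2\theta\le4\delta$, the claim follows.

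*Case 2: every pool member outside $T$ is light.* Now $x_p\le\theta n$ for every $p$. Every incomplete exchange also has $x_p\ge-2\theta n$. Indeed, if $u_p=0$, if $T$ has no heavy member, or if $B_p\supseteq H_i$, only intermediate and light customers are lost. In the remaining situation, a heavy customer exists and $B_p$ contains $R$ core members, so $x_p\ge0$.

Thus $n+x_p\in[n/q,qn]$ for incomplete $p$. Put $\lambda=\hat g'(qn)$ and $\kappa=\hat g'(n/q)-\lambda$. By (W-2), $\kappa n\le2\delta\hat g(n)$. Slopes on this interval lie between $\lambda$ and $\lambda+\kappa$, and $x_p\ge-u_p$. Therefore

$$\varphi(x_p)\ge\lambda x_p-\kappa u_p\qquad\text{for incomplete }p.\tag{W-5}$$

Suppose no exchange is complete. Summing (W-5) gives $\sum_p\varphi(x_p)\ge\lambda x^*-\kappa n$. The supporting line of $\hat g$ at $qn$ gives

$$\varphi(x^*)\le\varphi(\delta^2n)+\lambda(x^*-\delta^2n)\le\lambda x^*+\kappa\delta^2n.$$

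The shortfall is at most $2\kappa n\le4\delta\hat g(n)$.

Suppose instead that some exchange is complete. Then $S^+\cap\Omega_i$ consists of light members of a single $B_p$, so $o\le\theta n$. By (W-4) and (W-5),

$$\sum_p\varphi(x_p)\ge\varphi(o-u_{\rm c})-(\lambda+\kappa)(u-u_{\rm c}).$$

The slope of $\hat g$ is at least $\lambda$ on $[0,qn]$, and $n+o-u_{\rm c}\le qn$. Hence $\varphi(x^*)\le\varphi(o-u_{\rm c})-\lambda(u-u_{\rm c})$. The shortfall is at most $\kappa n$. □

### Conclusion

Summing Lemma W-3 over targets and using (W-3) gives

$$\sum_p\big[\hat G(T_p)-\hat G(T)\big]\ge\hat G(T^*)-(1+5\delta)\hat G(T).\tag{W-6}$$

Each $T_p$ contains $\mathcal D\setminus\mathcal D_0$ and has $k_p\le k+\delta|A_p|$ other members. If $k_p\le k$, restore members of $A_p$ until there are $k$. This does not lower $\hat G$.

If $k_p>k$, keep a uniformly random subset of $k$ of these members. Each local sample size retains at least a fraction $k/k_p$ in expectation. Since $\hat g_i(y)\ge(y/y')\hat g_i(y')$ for $0\le y\le y'$ and $y'>0$, some subset retains at least a fraction $k/k_p$ of $\hat G(T_p)$.

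In either case, we obtain a feasible sample whose new members all belong to $B_p$. It was examined in the algorithm's last iteration. Because $|A_p|\ge1$,

$$\hat G(T_p)\le\Big(1+\frac{\delta|A_p|}{k}\Big)\Big(1+\frac\delta k\Big)\hat G(T)\le\Big(1+\frac{3\delta|A_p|}{k}\Big)\hat G(T).$$

As $\sum_p|A_p|\le k$, the left side of (W-6) is at most $3\delta\hat G(T)$. Thus $\hat G(T^*)\le(1+8\delta)\hat G(T)$. By (W-2),

$$G(T)\ge e^{-10\delta}G(T^*)\ge(1-\varepsilon)G(T^*).$$

For the running time, each iteration examines $N^{O(b)}$ samples. Any single eligible customer can be brought in by one exchange. By monotonicity and subadditivity, the value after the first move is therefore at least $1/k$ of the largest feasible value of $\hat G$. Each later move multiplies it by more than $1+\delta/k$, so there are $O((k/\delta)\log(2k))$ iterations. This proves Proposition 1. □

**Remark (Gaussian errors).** With Gaussian errors and $\gamma_i(n)=n$, the derivative $g_i'(y)$ is a nonnegative multiple of $(m+y)^{-1/2}e^{-a(m+y)}$ for some $m,a\ge0$. It is therefore convex. Integrating its tangent line gives $g_i(y)\ge y^2|g_i''(y)|/2$. Consequently,

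$$n\big[g_i'(n/q)-g_i'(qn)\big]\le2q^2(q-1/q)g_i(n)\le2\delta g_i(n).$$

Thus (W-2) holds with $\hat g_i=g_i$, and the proof applies without smoothing.

## C. Remaining Proofs

### C.1. Proof of Corollary 1

For (a), each customer is its own proxy. Proposition 1 gives $f(\mathcal D\cup S)\ge(1-\varepsilon)f(\mathcal D\cup S^*)+\varepsilon f(\varnothing)$.

For (b), put $h=\lceil16\ln N\rceil$. Perturb the covariates slightly to make them distinct, and let $U_i$ be a set of $h$ nearest customers to $i$, including $i$. If the perturbation is small enough, all members of $U_i$ were originally within distance $\rho_i/2$.

Each customer $j$ belongs to at most $9^dh$ of these sets. To see this, divide the customers $i\ne j$ with $j\in U_i$ into $9^d$ classes, so that their unit directions from $X_j$ differ by at most $1/2$ within a class. Let $i$ be the member of a class farthest from $j$. Every $i'$ in that class satisfies

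$$\|X_i-X_{i'}\|\le\|X_i-X_j\|-\tfrac12\|X_{i'}-X_j\|<\|X_i-X_j\|.$$

So $U_i$ contains both $j$ and the whole class. The class has at most $h-1$ members, which proves the bound.

By Hoeffding's (1963) inequality for sampling without replacement, $U_i$ has fewer than $h/4$ non-pilot members with probability at most $e^{-h/8}\le N^{-2}$. With probability at least $1-1/N$, this happens for no $i$. On that event, for every set $A$ of customers, $\bigcup_{i\in A}U_i$ has at least $|A|/(4\cdot9^d)$ non-pilot members. Hall's theorem gives Assumption 3 with $K=4\cdot9^d$. □

### C.2. Proof of Proposition 2

Let $Q$ be the standard normal upper tail. Take two locations with disjoint windows, each holding $m$ pilot customers and $k$ eligible customers. Let $\mathcal J=\mathcal I$ with equal probabilities. Use unit weights within a location, $\gamma_i(n)=n$, and gap one throughout. Assumption 3 holds with $K=2$ because $k\ge m$.

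Give the first location noise level $\sigma>\sqrt{m+k}$ and the second noise level $\sqrt m$. The EPL at the first location is always at least $Q(\sqrt{m+k}/\sigma)>Q(1)$. At the second it is at most $Q(1)$.

EPL sampling therefore spends the whole budget at the first location, and its gain tends to zero as $\sigma\to\infty$. Sampling the second location gains $\tfrac12[Q(1)-Q(\sqrt{1+k/m})]>0$, regardless of $\sigma$. □

### C.3. Proof of Proposition 3

We use two published results.

- Feige (1998): for every $\eta>0$, it is NP-hard to distinguish set systems in which $k$ sets cover all elements from those in which any $k$ sets cover at most a fraction $1-1/e+\eta$. In his construction, each element lies in at most $F=F(\eta)$ sets, because these sets are indexed by a bounded number of provers and answers. Only part (b) uses this frequency bound. We may assume that every element lies in some set.
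- Clark et al. (1990): deciding whether a finite induced subgraph of the integer grid has a dominating set of size $k$ is NP-complete.

Give a target gap one and noise level $1/z$. Since $Q(x)e^{x^2/2}$ is decreasing, its gain from any $n\ge1$ observations satisfies

$$(1-e^{-z^2/2})\,Q(z\sqrt m)\le Q(z\sqrt m)-Q(z\sqrt{m+n})\le Q(z\sqrt m).$$

With equally weighted targets of this kind, total gain is proportional to the number covered, up to a factor $1-e^{-z^2/2}$. For (a) and (b), it suffices to realize the set system geometrically, taking $\eta$ small and $z$ a large constant.

*(a)* Use one coordinate for each element $u$. Place an element customer at $3\mathbf e_u$, and a set customer at the indicator vector of each set. Give set customers gap zero. In the maximum norm, the window of radius two around $3\mathbf e_u$ contains exactly that element customer and the sets containing $u$. Enrolling an element customer covers no more than enrolling a set containing it. The coverage problem is therefore preserved.

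*(b)* Number the sets by positive integers, and place candidate $s$ at $x_s=(s,s^2,\dots,s^{2F})$. For each element $u$, expand

$$P_u(s)=\prod_{s'\ni u}(s-s')^2=c_u+\langle w_u,x_s\rangle.$$

This is zero when set $s$ contains $u$, and at least one otherwise. Let $M=\max_s\|x_s\|_2^2$. Place target $u$ at $y_u=-Mw_u$, with squared radius $\|y_u\|_2^2-2Mc_u+M$. Candidate $s$ lies in this ball exactly when

$$\|x_s\|_2^2+2MP_u(s)\le M,$$

that is, exactly when set $s$ contains $u$. The dimension is $2F$, and all coordinates and squared radii are integers of polynomial length.

*(c)* Place one customer at each vertex of the grid graph, with Euclidean radius one. Choose $z$ so that $e^{-z^2/2}\le1/(4N)$. In units of $Q(z\sqrt m)/N$, the optimal gain is at least $N-1/4$ if a dominating set of size $k$ exists, and at most $N-1$ otherwise. An approximation with $\varepsilon=1/(4N)$ distinguishes these cases. □
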